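# EMPIRICAL BAYES TESTS AGAINST THE WHOLE PAST: A THRESHOLD FOR m-DEPENDENT COUNTS

Claude

*Autonomous unpublished manuscript*

**Abstract**

When the component problems are dependent, earlier counts carry information about the present parameter, and the least attainable risk is that of the Bayes test which uses all of them. We ask how fast this risk can be approached in the two-action problem for a discrete exponential family, when the pairs of counts and parameters are stationary and $m$-dependent. The answer depends on the largest probability $p_G$ in the marginal distribution of a count. For $m=1$, under mild conditions, the minimax regret is polynomially small if and only if $p_G>1/2$. If $p_G<1/2$, it lies between two negative powers of $\log n$, even when the prior is known. For general $m$, the change occurs at $m$ of order $1/(1-p_G)$. A single monotone test has regret $O(\sqrt{m/\log n})$, and polynomial regret when $m(1-p_G)<1/2$. The order $\sqrt{m/\log n}$ is exact for suitable priors in the Poisson and negative binomial families.

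AMS 2020 Subject Classification: 62C12, 62C20, 60G10

Keywords and phrases: empirical Bayes, exponential forgetting, m-dependence, minimax regret, two-action problem.

## 1. Introduction

Consider a count $X$ with probability function

$$f(x|\theta)=a(x)\beta(\theta)\theta^x,\qquad x\in\mathcal X=\{0,1,\ldots\},\quad 0<\theta<Q\le\infty,$$

where every $a(x)$ is positive. For a known $\theta_0>0$, we must decide on $H_0:\theta>\theta_0$. Acceptance costs $(\theta_0-\theta)^+$ and rejection costs $(\theta-\theta_0)^+$. The parameter $\Theta$ has a prior $G$ with finite mean. Write $\Lambda$ for the joint law of $(X,\Theta)$, and put

$$\pi(x)=\int f(x|\theta)\,dG(\theta),\qquad p_G=\max_x\pi(x),\qquad \tau_G(x)=E[\Theta|X=x].$$

For $m\ge1$, let $\mathcal P_m(G)$ be the class of laws of strictly stationary sequences $\{(X_i,\Theta_i);\,i\in\mathbb Z\}$ such that

(i) $\Theta_i$ has distribution $G$;

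(ii) the pairs with $i\le0$ are independent of the pairs with $i>m$; and

(iii) given $\Theta_i$ and all earlier pairs, $X_i$ has probability function $f(\cdot|\Theta_i)$.

Condition (iii) says that the sampling model remains valid given the past. Earlier counts may influence later parameters, as happens when a process is adjusted after inspection.

A test $d_n(X_1,\ldots,X_n,X_{n+1})\in[0,1]$ gives the probability of accepting $H_0$ for $\Theta_{n+1}$. Its risk under $P$ is

$$r(P,d_n)=E(\Theta-\theta_0)^+-E[(\Theta_{n+1}-\theta_0)d_n].$$

Let $\rho(0)=0$ and $\rho(y)=a(y-1)/a(y)$, so that $\theta f(x|\theta)=\rho(x+1)f(x+1|\theta)$. Let $p_k(y)=P\{X_{n+1}=y\,|\,X_{n-k+1},\ldots,X_n\}$. By (iii), Robbins' identity holds conditionally:

$$\begin{aligned}\Delta_k(x)&\equiv E[(\Theta_{n+1}-\theta_0)I\{X_{n+1}=x\}\,|\,X_{n-k+1},\ldots,X_n]\\&=\rho(x+1)p_k(x+1)-\theta_0p_k(x).\end{aligned}\tag{1.1}$$

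The least risk of a test using $X_{n+1}$ and the $k$ preceding counts is therefore

$$r_k(P)=E(\Theta-\theta_0)^+-\sum_xE\Delta_k(x)^+.\tag{1.2}$$

This is nonincreasing in $k$, and $r_0(P)$ is the usual Bayes risk $r(G)$. We study the regret

$$R(P,d_n)=r(P,d_n)-r_n(P)=\sum_xE\big[\Delta_n(x)^+-\Delta_n(x)\,d_n(X_1,\ldots,X_n,x)\big],\tag{1.3}$$

in which every integrand is nonnegative. Its minimax value is

$$R_n(G,m)=\inf_{d_n}\ \sup_{P\in\mathcal P_m(G)}R(P,d_n).$$

The tests in this infimum may depend on $G$ and $m$.

For independent components, the approach of Robbins (1956) was applied to this problem by Johns and Van Ryzin (1971), and Liang (1988) obtained an exponential rate. Liang (1995) extended that rate to $m$-dependent pairs. His benchmark is $r(G)$, and his risk is computed with $\tau_G(X_{n+1})$ in place of $\Theta_{n+1}$. The past thus serves only to locate the cut-off point of the marginal Bayes test. Recent results for correlated normal observations, by Chen, Deb and Ignatiadis (2026) and Han and Zhang (2026), also concern the marginal Bayes rule. Han and Zhang point out that this rule can stay a fixed distance from the full Bayes risk.

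The closest work on a benchmark using the whole past concerns prediction. Sharan, Kakade, Liang and Valiant (2018) show that a window of length $k$ has average $\ell_1$ error $O(\sqrt{I/k})$, where $I$ is the mutual information between past and future. This yields logarithmic rates, but their lower bounds restrict either the window or the computing time. Han, Jiang and Wu (2024) prove that unrestricted predictors attain polynomial rates for finite hidden Markov models and for renewal processes.

One might expect $m$-dependent sequences to be at least as easy. We show that this depends on how large the mode of $\pi$ is. The positive result rests on a fact of separate interest: a 1-dependent sequence with an atom of mass greater than $1/2$ forgets its past exponentially fast (Lemma 4.3). The negative results use long parity-like statistics, a familiar source of hard examples (Mossel and Roch (2005); Sharan et al. (2018)). Here they must be made compatible with exact $m$-dependence, stationarity and a prescribed prior.

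## 2. Construction of the Empirical Bayes Test

We apply (1.1) within classes of similar recent histories. Rules of this kind appear in the extended compound decision problem (Gilliland and Hannan (1969)) and in universal denoising (Weissman et al. (2005)). The length of the history is chosen from the data, so that neither $G$ nor $m$ is needed.

Fix $n\ge2$. The *context* $U_j$ is the longest word $(X_{j-i},\ldots,X_{j-1})$, possibly empty, for which

$$(X_{j-i}+2)\cdots(X_{j-1}+2)\le n^{1/8}.$$

It is a function of the $\lfloor\frac18\log_2n\rfloor$ counts preceding $X_j$. Since $\sum_x(x+2)^{-2}<2/3$, the number of possible contexts is at most $n^{1/4}\sum_{i\ge0}(2/3)^i=3n^{1/4}$.

Let $\hat P(\mathbf u,y)$ be the relative frequency of $(U_j,X_j)=(\mathbf u,y)$ over $n/4<j\le n/2$, and put

$$\hat D(\mathbf u,x)=\rho(x+1)\hat P(\mathbf u,x+1)-\theta_0\hat P(\mathbf u,x).$$

Let $c_n(\mathbf u)$ be the smallest $c\in\mathcal X\cup\{\infty\}$ maximizing $\sum_{x\ge c}\hat D(\mathbf u,x)$. The proposed test is

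$$d_n^*=I\{X_{n+1}\ge c_n(U_{n+1})\}.\tag{2.1}$$

For each past, it is nondecreasing in the present count.

## 3. Asymptotic Optimality

The upper bounds use the moment condition

$$E\rho(X)^2<\infty\quad\text{and}\quad EX^\lambda<\infty\ \text{ for some }0<\lambda\le1.\tag{M}$$

Constants may depend on the family, on $G$ and on $\theta_0$. They never depend on $n$ or $P$.

**Theorem 3.1** Assume (M). Then there is a constant $C$ such that, for all $m\ge1$ and $n\ge2$,

$$\sup_{P\in\mathcal P_m(G)}R(P,d_n^*)\le C\min\{1,\sqrt{m/\log n}\}.$$

**Theorem 3.2** Assume that

(a) condition (M) holds; and

(b) $m(1-p_G)<1/2$.

Then $\sup_{P\in\mathcal P_m(G)}R(P,d_n^*)=O(n^{-\gamma})$ for some $\gamma>0$.

**Theorem 3.3** Let $L=\lceil m/2\rceil$, and assume that $G$ has positive mass on each of $(0,\theta_0)$ and $(\theta_0,Q)$. Then there is a $\kappa<\infty$ such that the following hold for all large $n$.

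(1) If $p_G^L<1/2$, then $R_n(G,m)\ge(\log n)^{-\kappa}$.

(2) If $p_G^L=1/2$, then $R_n(G,m)\ge\exp(-\kappa\sqrt{\log n})$.

**Corollary** Assume (M), and let $G$ have mass on both sides of $\theta_0$. Then $R_n(G,1)=O(n^{-\gamma})$ for some $\gamma>0$ if and only if $p_G>1/2$.

The last theorem shows that Theorem 3.1 is sharp in both $m$ and $n$.

**Theorem 3.4** Assume that

(a) the support of $G$ has a limit point in $(0,Q)$; and

(b) $\pi(x)\le\frac1{16}\sum_{y\ge x}\pi(y)$ for every $x$.

Fix $x_*\in\mathcal X$. Then, for each $\theta_0$ in some open interval containing $\tau_G(x_*)$, there are $c>0$ and $n_0$ such that

$$R_n(G,m)\ge c\min\{1,\sqrt{m/\log n}\}\qquad\text{for all }m\ge1,\ n\ge n_0.$$

**Remark:** For a prior as in the Corollary, a polynomial rate holds when $m<\frac{1}{2(1-p_G)}$ and fails when $m\ge\frac{2\log2}{1-p_G}$. We have not located the exact boundary for $m\ge2$, nor the best exponents in Theorems 3.2 and 3.3. The lower bounds are minimax statements. Their unfavorable laws change with $n$ and use the influence of counts on later parameters.

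**Example 1** *(Poisson counts)* Here $\rho(y)=y$, so (M) holds if $E\Theta^2<\infty$. Since $f(x|\theta)\le1/e$ for $x\ge1$, the criterion of the Corollary is $Ee^{-\Theta}>1/2$: more than half of the counts must be zero. For an exponential prior and $m=1$, a polynomial rate is possible exactly when the prior mean is less than 1.

Given any $\theta_0$, take a gamma prior with rate $\nu$ and shape $\alpha=\theta_0(1+\nu)$. Then $\tau_G(0)=\theta_0$ and

$$\frac{\pi(x+1)}{\pi(x)}=\frac{x+\alpha}{(x+1)(1+\nu)}.$$

For small $\nu$, this ratio is at least $15/16$ for all $x\ge x_1$, where $x_1$ does not depend on $\nu$. Also, $\sum_{x<x_1}\pi(x)\to0$ as $\nu\to0$. Hence Theorem 3.4 applies for small $\nu$, and $R_n(G,m)\asymp\min\{1,\sqrt{m/\log n}\}$. The sample size needed for a small regret $\varepsilon$ thus has logarithm of order $m/\varepsilon^2$.

**Example 2** *(Negative binomial counts)* Let $a(x)=\binom{r+x-1}{x}$, with $r$ a positive integer, and let $G$ be beta$(\alpha,\nu)$. Then $\rho\le1$ and $\pi(x)\asymp x^{-1-\nu}$, so (M) holds. For $r=1$ the criterion of the Corollary is $E\Theta<1/2$. In general,

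$$\tau_G(0)=\frac{\alpha}{\alpha+r+\nu},\qquad\frac{\pi(x+1)}{\pi(x)}=\frac{(x+r)(x+\alpha)}{(x+1)(x+\alpha+r+\nu)}.$$

Given $0<\theta_0<1$, choose $\alpha$ so that $\tau_G(0)=\theta_0$ and take $\nu$ small. The argument of Example 1 gives the same exact order.

## 4. Proofs

Put $b(y)=\rho(y)+\theta_0$. By (1.1) and (1.2), for $N\ge k$,

$$r_k(P)-r_N(P)\le\sum_yb(y)E|p_N(y)-p_k(y)|.\tag{4.1}$$

Every risk is at most $E|\Theta-\theta_0|$. In the upper bounds we may therefore take $n$ large and $m\le\log n$. Notation introduced inside a proof is local to it.

**Lemma 4.1** Under (M), there are positive constants $\kappa_0,\gamma_0,C$ such that, for $k=\lfloor\kappa_0\log n\rfloor$, $m\le\log n$ and $P\in\mathcal P_m(G)$,

$$r(P,d_n^*)-r_k(P)\le Cn^{-\gamma_0}+\theta_0e^{-k/(m+1)}.$$

*Proof:* Let $P(\mathbf u,y)=E\hat P(\mathbf u,y)$ and $D=E\hat D$. Let $d_U$ be a best test based on $(U_{n+1},X_{n+1})$. By (iii) and the monotone likelihood ratio, we may take it to be a cut-off rule in each context.

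For large $n$, $\hat P$ is independent of $(U_{n+1},X_{n+1},\Theta_{n+1})$. This and the maximizing property of $c_n$ give

$$\begin{aligned}r(P,d_n^*)-r(P,d_U)&=E\sum_{\mathbf u,x}D\,(d_U-d_n^*)\le E\sum_{\mathbf u,x}|D-\hat D|\\&\le\sum_{\mathbf u,y}b(y)E|\hat P(\mathbf u,y)-P(\mathbf u,y)|.\end{aligned}$$

The indicators averaged in $\hat P$ have dependence range $O(\log n)$, so $\operatorname{Var}\hat P(\mathbf u,y)\le CP(\mathbf u,y)(\log n)/n$. There are $O(n^{1/2})$ terms with $y\le n^{1/4}$, and by the Cauchy–Schwarz inequality they contribute $O(n^{-1/4}\sqrt{\log n})$. The other terms contribute at most $2E[b(X);X>n^{1/4}]=O(n^{-\lambda/8})$.

Now compare $d_U$ with the test that uses the optimal rule for $r_k(P)$ when $U_{n+1}$ has at least $k$ letters, and accepts $H_0$ otherwise. We obtain

$$r(P,d_U)\le r_k(P)+\theta_0P\Big\{\prod_{i=1}^k(X_i+2)>n^{1/8}\Big\}.$$

Let $\mu=E(X+2)^\lambda$. Apply Markov's inequality with exponent $\lambda/(m+1)$, and then Hölder's inequality over the residue classes modulo $m+1$. The last probability is at most $(n^{-\lambda/8}\mu^k)^{1/(m+1)}$. Take $\kappa_0=\lambda/[8(1+\log\mu)]$. □

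**Proof of Theorem 3.1** *(General upper bound)*

We use the information argument of Sharan et al. (2018). Let $H_k$ be the conditional entropy of a count given its $k$ predecessors, and let $H_\infty=\lim H_k$. Then $H_0\le2E\log(X+2)<\infty$. By the chain rule and (ii),

$$(k+1)(H_k-H_\infty)\le\sum_{j=0}^k(H_j-H_\infty)=I(X_1,\ldots,X_{k+1};\,X_0,X_{-1},\ldots)\le mH_0.$$

Moreover, $E\sum_y(\sqrt{p_n(y)}-\sqrt{p_k(y)})^2\le H_k-H_n$, because squared Hellinger distance is at most Kullback–Leibler divergence. From (4.1) and the Cauchy–Schwarz inequality,

$$r_k(P)-r_n(P)\le2\,[Eb(X)^2]^{1/2}\,[mH_0/(k+1)]^{1/2}.$$

Add the bound of Lemma 4.1, noting that $e^{-k/(m+1)}\le C\sqrt{m/(k+1)}$. □

For Theorem 3.2 we need a measure of spread that contracts when a variable with a dominant atom is revealed. If $Y$ is bounded with distribution function $F$, and $Y'$ is an independent copy, put

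$$\Gamma(Y)=\int F(1-F)\,dy=\tfrac12E|Y-Y'|.$$

Then $\Gamma(Y)\le E|Y-EY|\le2\Gamma(Y)$. We write $\Gamma(Y|\xi)$ for the same functional of the conditional law.

**Lemma 4.2** Let $Y$ be a bounded function of $(\xi,W)$ with $E[Y|W]=EY$. Let $o$ be a point, and put $\delta=(2P\{\xi=o\}-1)^+$. Then

$$E\sqrt{\Gamma(Y|\xi)}\le(1-\delta^2/50)\sqrt{\Gamma(Y)}.$$

*Proof:* We may assume $EY=0$ and $\Gamma(Y)=1$. Put $\mu=E|Y|\in[1,2]$ and $\mu_\xi=E[|Y|\,|\,\xi]$. On $\{\xi=o\}$, $Y$ is a function of $W$ alone. Hence

$$E[|Y|I\{\xi=o\}|W]=\big|E[YI\{\xi=o\}|W]\big|=\big|E[YI\{\xi\ne o\}|W]\big|\le E[|Y|I\{\xi\ne o\}|W].$$

With $e=2I\{\xi=o\}-1$, this gives $E[e\mu_\xi]\le0$, so $\mu Ee\le E[e(\mu-\mu_\xi)]$. Consequently

$$\delta\le E|\mu_\xi-\mu|.\tag{4.2}$$

Let $F_\xi$ be the conditional distribution function, $\Gamma_\xi=\Gamma(Y|\xi)$ and $F_0=I_{[0,\infty)}$. Put $D=\|F_\xi-F\|^2$, with the norm of $L^2(dy)$. The identity $F(1-F)=|F-F_0|-(F-F_0)^2$ gives

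$$\mu=1+\|F-F_0\|^2,\qquad\mu_\xi=\Gamma_\xi+\|F_\xi-F_0\|^2.$$

In particular $\|F-F_0\|\le1$, and so

$$|\mu_\xi-\mu|\le|\Gamma_\xi-1|+D+2\sqrt D.\tag{4.3}$$

Since $EF_\xi=F$, we have $E\Gamma_\xi=1-ED$. With $\eta=1-E\sqrt{\Gamma_\xi}$, it follows that

$$E(1-\sqrt{\Gamma_\xi})^2+ED=2\eta.$$

Thus $ED\le\min(1,2\eta)$, and the Cauchy–Schwarz inequality gives $E|\Gamma_\xi-1|\le2\sqrt{2\eta}$. Now (4.2) and (4.3) yield $\delta\le5\sqrt{2\eta}$. □

**Lemma 4.3** *(Exponential forgetting)* Let $\xi_0,\ldots,\xi_N$ be a 1-dependent sequence of discrete variables. Suppose that $P\{\xi_i=o\}\ge(1+\delta)/2$ for $i\ge1$, where $\delta>0$. Let $V\in[0,1]$ be a function of $\xi_0$, and put $M_j=E[V|\xi_1,\ldots,\xi_j]$. Then

$$E|M_N-M_j|\le\exp(-\delta^2j/200),\qquad0\le j\le N.$$

*Proof:* Let $\mathcal F_j=\sigma(\xi_1,\ldots,\xi_j)$, trivial for $j\le0$. Define

$$\Gamma_j=\Gamma(M_N|\mathcal F_j)\le\tfrac14,\qquad\delta_j=(2P\{\xi_{j+1}=o|\mathcal F_j\}-1)^+,\qquad S_j=\tfrac1{50}\sum_{i=0}^{j-1}\delta_i^2.$$

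Given $\mathcal F_j$, the variable $M_N$ is a function of $\xi_{j+1}$ and $W=(\xi_{j+2},\ldots,\xi_N)$. By 1-dependence,

$$E[M_N|\mathcal F_j,W]=E[V|\mathcal F_j,W]=M_j.$$

Lemma 4.2, applied conditionally, shows that $\sqrt{\Gamma_j}\,e^{S_j}$ is a supermartingale. Its mean is at most $1/2$.

Next, $\xi_{i+1}$ is independent of $\mathcal F_{i-1}$, so Jensen's inequality gives $E[\delta_i^2|\mathcal F_{i-1}]\ge\delta^2$. Since $e^{-z/50}\le1-z/100$ on $[0,1]$, iteration gives $Ee^{-S_j}\le e^{-\delta^2j/100}$. Therefore

$$E|M_N-M_j|\le2E\Gamma_j\le E\Gamma_j^{1/4}\le\big(E\sqrt{\Gamma_j}e^{S_j}\big)^{1/2}\big(Ee^{-S_j}\big)^{1/2}\le e^{-\delta^2j/200}.\qquad\square$$

**Proof of Theorem 3.2** *(Dominant atom)*

Put $\xi_0=X_{n+1}$ and $\xi_i=(X_{n+1-im},\ldots,X_{n-(i-1)m})$ for $1\le i\le n$. This sequence is 1-dependent. The word $o$ consisting of $m$ copies of the mode has probability at least $(1+\delta)/2$, where $\delta=1-2m(1-p_G)>0$.

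Take $k$ from Lemma 4.1, $j=\lfloor k/m\rfloor$ and $\varepsilon=e^{-\delta^2j/200}$. By (4.1) and Lemma 4.3 with $V=I\{\xi_0=y\}$,

$$r_k(P)-r_n(P)\le r_{jm}(P)-r_{nm}(P)\le\sum_yb(y)\min\{2\pi(y),\varepsilon\}.$$

For $y\le\varepsilon^{-1/2}$, bound the minimum by $\sqrt{2\pi(y)\varepsilon}$. For larger $y$, bound it by $2\pi(y)$. By (M) and the Cauchy–Schwarz inequality, the sum is $O(\varepsilon^{1/4}+\varepsilon^{\lambda/4})$. Since $j$ is of order $\log n$, Lemma 4.1 finishes the proof. □

**Proof of Theorem 3.3** *(No dominant atom)*

After a rare, visible pattern of counts, we place the conditional prior near the boundary between the two actions. The side is selected by an unknown function of a long stretch of earlier counts. Averaging over any one block of the stretch erases that function, and this preserves $m$-dependence.

*Step 1. The tilt.* Let $w(\theta)=I\{\theta>\theta_0\}-G((\theta_0,Q))$. Let $\mathcal I$ be the open interval of $z$ for which both values of $1+zw$ are positive. Each $(1+zw)G$, $z\in\mathcal I$, is a prior, and

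$$\int(\theta-\theta_0)f(0|\theta)(1+zw(\theta))\,dG(\theta)=c_1(z-z_*).\tag{4.4}$$

Here $c_1>0$ and $z_*\in\mathcal I$, because the integral is negative at the left endpoint of $\mathcal I$ and positive at the right. Fix $0<\eta<1$ so small that the compact set of products $[-\eta,1]\cdot[z_*-\eta,z_*+\eta]$ lies in $\mathcal I$.

*Step 2. Functions with mean zero.* Give $\mathcal X^L$ the product law $\pi^L$. Partition it into classes $C_1,C_2,C_3$ with positive masses $q_1,q_2,q_3$, where $C_1$ and $C_2$ are finite, as follows.

In case (1), enumerate the points. Let $C_2$ be the first point at which the cumulative mass reaches $1/2$, and let $C_1$ and $C_3$ be the points before and after it. If $q_3=1/2$, move one sufficiently light point from $C_3$ to $C_2$. Then every $q_i<1/2$. In case (2), let $C_1$ be an atom of mass $1/2$ and let $C_2$ be any other point.

Choose a finitely supported $u:\mathcal X\to[-\eta,1]$, with $u(y_1)=1$ for some $y_1$, such that

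$$Eu(X)=E[u(X)w(\Theta)]=0.$$

To obtain it, select a basis for the span of the bounded vectors $(1,E[w(\Theta)|X=x])$ from among those vectors. The contribution of $y_1$ to the two means can be cancelled by values of $u$ of size $O(\pi(y_1))$ at the basis points. Take $y_1$ large.

Next choose $y_3$ large and $y_2$ much larger. Put $v(y_2)=1$, $v(y_3)=-\pi(y_2)/\pi(y_3)\ge-\eta$, and $v=0$ off $S=\{y_2,y_3\}$. Then $Ev(X)=0$. We may arrange that $u=0$ on $S$, that $S^L\subset C_3$, and that $\pi(S)^L\le q_3/2$. There is then a function $\zeta:\mathcal X^L\to[0,1]$ which equals 1 on $S^L$ and has conditional mean $1/2$ on each class. All these choices are independent of $n$.

Let $k$ be an integer to be chosen, and set

$$j=\lceil\log_2(2k)\rceil,\qquad\ell=(j+1)L,\qquad K=kL+\ell+2.$$

A *stretch* is a sequence of $k$ blocks $\mathbf x_1,\ldots,\mathbf x_k\in\mathcal X^L$. Let $\chi$ be the probability that independent coins with head probabilities $\zeta(\mathbf x_1),\ldots,\zeta(\mathbf x_k)$ show no $j$ consecutive heads. Then $\chi$ is affine in each $\zeta(\mathbf x_i)$, and it vanishes if the stretch contains $\ell$ consecutive counts in $S$. Under the product law,

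$$E[\chi\,|\text{ the classes of the blocks}]\ge1-k2^{-j}\ge\tfrac12.\tag{4.5}$$

Let $\Psi$ be a function of the $k$ classes, with values in the unit ball of a Euclidean space, which has mean zero in each block when the other blocks are fixed. It will be specified in Step 5. Let $\omega$ be the largest eigenvalue of $E\Psi\Psi^T$.

Draw $g$ from the standard normal law conditioned on $\max|\langle g,\Psi\rangle|\le3\sqrt k$. The excluded event has probability at most $2\cdot3^ke^{-9k/2}<0.07$. By symmetry and the Cauchy–Schwarz inequality, at each value of $\Psi$,

$$E\langle g,\Psi\rangle^+\ge\tfrac12\big(0.79-\sqrt{0.07}\big)\|\Psi\|\ge\tfrac14\|\Psi\|.\tag{4.6}$$

Put $F_g=\langle g,\Psi\rangle/(3\sqrt k)$. Then $|\chi F_g|\le1$. Also, $\chi F_g$ has mean zero in each block, since $\zeta$ has the same mean on every class.

*Step 3. The process.* Define

$$B_t=u(x_{t-\ell-1})\prod_{i=1}^{\ell}v(x_{t-i}),\qquad B_t'=u(x_{t-K})\,(\chi F_g)(x_{t-K+1},\ldots,x_{t-\ell-2})\,B_t,$$

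and $z_t=z_*B_t+\eta B_t'$. We need the following separation property.

(S) If $s<t$ and $B_sB_t\ne0$, then $s\le t-\ell-1$. If also the factor $u(x_{t-K})\chi$ of $B_t'$ is nonzero, then $s\le t-K$.

Indeed, $B_s\ne0$ forces $x_{s-\ell},\ldots,x_{s-1}\in S$. This run cannot cover a site where $u\ne0$, and it cannot lie inside a stretch with $\chi\ne0$.

Call $z_*B_tw(\theta_t)$ a *link* occupying $[t-\ell-1,t]$, and $\eta B_t'w(\theta_t)$ a link occupying $[t-K,t]$. For a finite integer interval $J$, let

$$\phi_J=\prod_{t\in J}\big(1+\text{the sum of the links that end at }t\text{ and lie in }J\big).$$

By the choice of $\eta$, each factor lies between two positive constants.

Expand the product. By (S), in every term that is not identically zero, the links occupy disjoint intervals, except that one may end where the next begins. In such a term, each occupied site outside the stretches carries exactly one of the factors

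$$u(x),\qquad v(x),\qquad w(\theta),\qquad w(\theta)u(x).$$

Each has $\Lambda$-mean zero, and each stretch has mean zero in each of its blocks.

Integrating out either end site of $J$ therefore removes exactly the terms occupying that site. So the $\phi_J$ are consistent, translation invariant probability densities with respect to products of $\Lambda$. They define a stationary law $P_g$, and (i) holds because $\phi_{\{t\}}=1$.

Now integrate out $2L-1\le m$ consecutive interior sites. If a term occupies any of them, they include either an occupied site outside the stretches or a whole block of a stretch. That term vanishes. What remains is the product of the densities of the left and right intervals, which proves (ii).

Finally, given the earlier pairs, $(X_t,\Theta_t)$ has law $(1+z_tw)\Lambda$. This proves (iii), so $P_g\in\mathcal P_m(G)$.

*Step 4. The regret.* Suppose $K\le n$, and put $n'=n+1-K$. Let $\mathcal E$ be the event that

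$$X_{n'}=X_{n-\ell}=y_1,\qquad X_{n-\ell+1}=\cdots=X_n=y_2,$$

and that $\chi\ne0$ on the intervening stretch. On $\mathcal E$, (4.4) gives $\Delta_n(0)=c_1\eta\chi F_g$. By (S), $z_s=0$ on $\mathcal E$ for $n'<s\le n$. Hence, given $g$ and $X_1,\ldots,X_{n'}$, every continuation in $\mathcal E$ has its product probability under $\pi$.

Let $\bar g=E[g|X_1,\ldots,X_{n'}]$. The likelihood of these counts relative to the product law lies between $e^{-Cn}$ and $e^{Cn}$. The posterior density of $g$ relative to the standard normal law is thus at most $e^{C'n}$. By Jensen's inequality,

$$e^{\|\bar g\|^2}\le E[e^{\langle\bar g,g\rangle}|X_1,\ldots,X_{n'}]\le e^{C'n+\|\bar g\|^2/2}.$$

So $\|\bar g\|^2\le2C'n$. The mean of $|\langle\bar g,\Psi\rangle|$ over an independent stretch is then at most $C\sqrt{n\omega}$.

In (1.3), keep only $x=0$ and the event $\mathcal E$, and average over $g$. Note that $P_g\{X_{n'}=y_1\}=\pi(y_1)$ for every $g$. Bound the positive-part term by (4.5) and (4.6). In the term containing $d_n$, we may replace $g$ by $\bar g$. This gives

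$$\begin{aligned}R_n(G,m)&\ge\frac{c_1\eta\,\pi(y_1)\pi(y_2)^\ell}{3\sqrt k}\Big[\tfrac18E\|\Psi\|-C\sqrt{n\omega}\Big]^+\\&\ge ck^{-C}\Big[\tfrac18E\|\Psi\|-C\sqrt{n\omega}\Big]^+,\end{aligned}\tag{4.7}$$

since $\ell=O(\log2k)$.

*Step 5. Choice of $\Psi$.* In case (1), $q_1,q_2,q_3$ are the side lengths of a nondegenerate triangle. So there are unit vectors $e_1,e_2,e_3$ spanning $\mathbb R^2$ with $\sum q_ie_i=0$. Take

$$\Psi(i_1,\ldots,i_k)=e_{i_1}\otimes\cdots\otimes e_{i_k}.$$

Then $\|\Psi\|=1$ and $\omega=\omega_1^k$, where $\omega_1<1$ is the largest eigenvalue of $\sum q_ie_ie_i^T$. Taking $k=\lceil2\log n/\log(1/\omega_1)\rceil$ in (4.7) proves (1).

In case (2), consider the functions $s=(-1,1,1)$ and $s'=(0,q_3,-q_2)$ of the class. They satisfy $Es=Es'=Ess'=0$ and $0<Es'^2<1$. Let $D_1=\lceil\sqrt{\log n}\rceil$ and $D_2=\lceil e^{2D_1}\rceil$. On $D_2$ blocks define

$$\psi=D_2^{-1/2}\Big(s'(i_h)\prod_{l\ne h}s(i_l)\Big)_{h=1}^{D_2}.$$

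It has mean zero in each block and norm at most 1, and $E\psi\psi^T$ is $Es'^2/D_2$ times the identity. Let $\Psi$ be the tensor product of $D_1$ copies of $\psi$ on disjoint groups of blocks. Then

$$k=D_1D_2=e^{O(\sqrt{\log n})},\qquad\omega\le n^{-2},\qquad E\|\Psi\|\ge E\|\Psi\|^2=(Es'^2)^{D_1}.$$

Now (4.7) proves (2). In both cases $K\le n$ for large $n$. □

**Proof of Theorem 3.4** *(Exact order)*

We let the process carry $m$ signs, each renewed after about $(\log n)/m$ uses. A statistician who knows $P$ can compute them from the counts. Their effect on the prior is of order $\sqrt{m/\log n}$, too weak to reveal them otherwise before they are renewed.

The classes $\mathcal P_m(G)$ increase with $m$, so we may assume $m\le\log n$. Let $\eta\le1/4$ be a small absolute constant, to be fixed at the end. Constants implied by $O(\eta)$ are absolute. Put

$$p=\eta m/\log n,\qquad\varepsilon=\eta^2\sqrt p.$$

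*Step 1. Fair labels.* Assign $x=0,1,\ldots$ successively to eight cells, each with target mass $1/8$, always using a cell with the largest remaining deficit. The deficits sum to $\sum_{y\ge x}\pi(y)$, so by (b) the largest is at least $2\pi(x)$. All deficits therefore stay positive and tend to zero.

Each cell is thus infinite and has mass $1/8$. Each of its atoms is at most the total mass of its later atoms, so greedy selection produces a subset of any prescribed mass in $[0,1/8]$. Choose $M\subset\mathcal X$ meeting every cell in mass $p/8$. Denote the cell of $X$ by $(A,S,S')\in\{-1,1\}^3$.

Write $\tau=\tau_G(x_*)$. The function $(\theta-\tau)f(x_*|\theta)$ is not, $G$-almost everywhere, a linear combination of the eight cell probabilities under $f(\cdot|\theta)$. Otherwise, by (a) and the identity theorem for power series, the nonzero finitely supported function

$$\rho(x_*+1)I\{y=x_*+1\}-\tau I\{y=x_*\}$$

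would be constant on each of the infinite cells.

By the Hahn–Banach theorem in $L^1(G)$, there is a $w$ with $|w|\le1$ which annihilates the eight cell probabilities and has $\int w(\theta)(\theta-\tau)f(x_*|\theta)\,dG>0$. In particular $\int w\,dG=0$. For $\theta_0$ close enough to $\tau$,

$$\int(\theta-\theta_0)f(x_*|\theta)(1+zw(\theta))\,dG(\theta)=c_1(z-z_*),\qquad c_1>0,\quad|z_*|\le\eta/4.\tag{4.8}$$

The cells, $w$, $c_1$ and $z_*$ do not depend on $m$ or $n$.

For $|z|\le\eta/2$, define a law $\Lambda_z$ for $(X,\Theta,J)$, $J\in\{0,1\}$, by the following densities with respect to $\Lambda$:

$$(1-\eta)I_M(x)\ \text{ on }\{J=1\},\qquad1+zw(\theta)-(1-\eta)I_M(x)\ \text{ on }\{J=0\}.\tag{4.9}$$

The second density is at least $\eta/2$. Under $\Lambda_z$, the pair $(X,\Theta)$ has law $(1+zw)\Lambda$. The *label* $T=(J,A,S,S')$ has a law free of $z$: its components are independent, the three signs are fair, and $P\{J=1\}=(1-\eta)p$.

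*Step 2. The process.* Take iid labels $T_i$, $i\in\mathbb Z$, and a function $g$ from finite words in $\{-1,1\}$ to $\{-1,1\}$. The *lane* of $t$ is its residue class modulo $m$. Let $t'$ be the last $i<t$ in this lane with $J_i=1$, and let $t''=(t')'$. Put $W_t=(A_{t''},A_{t''+1},\ldots,A_{t'-1})$, a word read across all lanes. Define

$$\sigma_t=g(W_t)\prod_{t''\le i<t'}S_i'\prod_{t'\le i<t}S_i,\qquad z_t=z_*A_{t-1}+\varepsilon\sigma_t.\tag{4.10}$$

Here and below, products run over the lane of $t$. Using independent randomization at each $t$, draw $(X_t,\Theta_t)$ from $\Lambda_{z_t}(\cdot\,|\,T=T_t)$. Call the resulting stationary law of the pairs $P_g$.

Given all earlier labels and pairs, $(X_t,\Theta_t)$ has law $(1+z_tw)\Lambda$. Since $Ez_t=0$, (i) and (iii) hold.

To check (ii), let $t>m$, and let $h\in\{1,\ldots,m\}$ be in its lane. There are three cases, distinguished by the $J_i$ with $i>m$.

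- If $t'\le h$, then $\sigma_t=V_h\prod_{h<i<t}S_i$, where $V_h=\sigma_{h+m}$.
- If $t''\le h<t'$, then $\sigma_t=V_h'\prod_{h<i<t'}S_i'\prod_{t'\le i<t}S_i$, where $V_h'=g(W_t)\prod_{t''\le i\le h}S_i'$ is the same for all such $t$.
- If $t''>h$, then $\sigma_t$ depends only on labels after time $m$.

The variables $V_h$ and $V_h'$ equal $S_h$ and $S_h'$, respectively, times signs that involve none of $S_1,S_1',\ldots,S_m,S_m'$. So $(V_h,V_h')_{h\le m}$ is uniform, conditionally on all the other label components and all the randomization. The pairs after time $m$ are functions of this vector, $A_m$, and the labels and randomization after time $m$. They are therefore independent of the pairs up to time 0. Thus $P_g\in\mathcal P_m(G)$ for every $g$.

*Step 3. A statistician who knows $g$.* Set $t=n+1$ and $\sigma=\sigma_t$. Compute $\hat\sigma$ from $X_1,\ldots,X_n$ by (4.10), using $I_M(X_i)$ in place of $J_i$. Put $\hat\sigma=1$ if earlier data would be needed.

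Since $J_i=1$ implies $X_i\in M$, we have $\hat\sigma=\sigma$ unless $t''<1$, or some lane site in $(t'',t)$ has $J_i=0$ and $X_i\in M$. Given the labels, (4.9) bounds the latter probability by $2\eta p$ per site. The expected number of lane sites in $(t'',t)$ is at most $2/[(1-\eta)p]$. Also $E(t-t'')=O(\eta^{-1}\log n)$. Hence, uniformly in $g$ and $m$,

$$P\{\hat\sigma\ne\sigma\}\le O(\eta)+o(1).\tag{4.11}$$

For any test $d_n$, let $e=2d_n(X_1,\ldots,X_n,x_*)-1$. On the observable event $\{A_n=1\}$, (4.8) gives $\Delta_n(x_*)=c_1\varepsilon E[\sigma|X_1,\ldots,X_n]$. Using $\Delta^+\ge\Delta(1+\hat\sigma)/2$ in (1.3), we find

$$R(P_g,d_n)\ge\tfrac12c_1\varepsilon\,E[\sigma(\hat\sigma-e);\,A_n=1].\tag{4.12}$$

*Step 4. A statistician who does not know $g$.* Let the values of $g$ be independent fair signs. Let $\mathcal E$ be the event that $W_i\ne W_t$ for every $1\le i\le n$ with $i'\ne t'$.

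Put $\ell=\lceil2\log_2n\rceil$. The word $W_t$ has fewer than $\ell$ letters with probability at most $p\ell/m=O(\eta)$. Given all the $J$'s, the $\ell$ letters preceding two distinct positions agree with probability $2^{-\ell}$, even when the windows overlap. So $P(\mathcal E^c)\le O(\eta)+1/n$.

Condition on all labels and on all values of $g$ except $g(W_t)$. Then $\sigma$ is a fair sign, and given its value the counts are independent. On $\mathcal E$, changing $g(W_t)$ affects the laws of $X_1,\ldots,X_n$ only at lane sites in $(t',n]$. Let $N$ be the number of these sites, so that $EN\le1/[(1-\eta)p]$.

At each such site, (4.9) shows that the likelihood ratio is within $4\varepsilon/\eta$ of 1. The Kullback–Leibler divergence between the two laws of the data is therefore at most $N(4\varepsilon/\eta)^2$. Pinsker's inequality gives

$$\big|E[\sigma e;\,A_n=1]\big|\le P(\mathcal E^c)+\frac{4\varepsilon}{\eta}\sqrt{EN}\le O(\eta)+o(1).\tag{4.13}$$

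Average (4.12) over $g$, and use (4.11), (4.13) and $P\{A_n=1\}=1/2$. This yields

$$R_n(G,m)\ge\tfrac12c_1\varepsilon\big[\tfrac12-O(\eta)-o(1)\big].$$

Fix $\eta$ so that the bracket exceeds $1/4$ for all large $n$. Since $\varepsilon=\eta^{5/2}\sqrt{m/\log n}$, the theorem follows. □
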